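# Misspecified Global Bandits: A Phase Transition at Approximation Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global bandit, the expected rewards of $K$ arms are known monotone functions of one unknown parameter. We ask how much of a modeling error must turn into regret. Suppose the true means lie within an unknown distance $\lambda$ of the model, and the expected regret after $T$ rounds must be at most $\alpha\lambda T+R$ for every $\lambda$. The smallest achievable $R$ undergoes a phase transition at $\alpha=2$. For fixed $\alpha$ and large $K\le T$, it has order $(2-\alpha)^{3/2}\sqrt{KT}$ below 2, order $K^{1/10}\sqrt T$ at 2, and order $\sqrt T+\sqrt{T/(\alpha-2)}$ above 2. With unrestricted $K$, the critical rate is $T^{2/3}$. If lucky runs may not offset unlucky ones, the critical exponent $1/10$ becomes $1/6$, and we determine $R$ for all $\alpha$, $K$ and $T$. These rates are tight up to universal constants. The upper bounds need no smoothness, and the lower bounds hold for maximally informative arms.

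## I. Introduction

Structured multi-armed bandits let a learner use the rewards of one arm to judge the others. In the *global bandit* (GB) model of Atan, Tekin and van der Schaar [1], arm $k$ has mean $\mu_k(\theta_*)$, where the monotone functions $\mu_k$ are known and the scalar $\theta_*$ is not. A greedy policy, the WAGP, then has bounded regret.

A one-parameter model is seldom exact. The last experiment of [1] shifts each mean by at most $\lambda$ and finds that the WAGP still performs well, but no theorem covers this case. We ask:

*What multiple of the unknown error $\lambda$ must a GB learner lose per round, and what does it cost to attain that multiple?*

**Example 1.** A seller models the revenue at price $p$ as $p(1-p\theta)^2$, as in [1]. Customers also react to round numbers and to competitors' prices, which moves each revenue by at most $\lambda$. The seller does not know $\lambda$ and is judged against the truly best price. Ignoring the model costs order $\sqrt{KT}$. Trusting it risks a loss in every round.

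The multiple 2 is a natural target. An oracle that knows $\theta_*$ and follows the model can lose $2\lambda$ per round, because its arm may be overrated by $\lambda$ and the best arm underrated by $\lambda$. We show that a learner who knows neither $\theta_*$ nor $\lambda$ can match this guarantee at an additive cost of order $K^{1/10}\sqrt T$, and that this is optimal.

Section II summarizes the results and Section III reviews related work. Section IV formulates the problem. Sections V and VI present our first policy, its regret and the lower bounds. Section VII gives a policy for factors below two, and Section VIII states the resulting trade-off. Section IX concludes. The proofs are in the Appendices.

## II. Contribution and Key Results

- We propose the *Random Trial Policy* (RTP). For any $\varepsilon\in(0,1]$, it achieves expected regret $(2+\varepsilon)\lambda T+O(\sqrt{T/\varepsilon})$, whatever the number of arms.
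- With a different tuning, the RTP achieves $2\lambda T+O(\min\{K^{1/10}\sqrt T,\,T^{2/3}\})$.
- We extend the RTP to factors below two.
- We prove matching lower bounds, with no logarithmic gaps. They apply to the expected excess of the regret over $\alpha\lambda T$, and to the expected positive part of that excess.

| Factor | Expected excess | Expected positive part |
|---|---|---|
| $2-\alpha\ge K^{-1/4}$ | $(2-\alpha)^{3/2}\sqrt{KT}$ | $(2-\alpha)\sqrt{KT}$ |
| $\alpha=2$ | $K^{1/10}\sqrt T$ | $K^{1/6}\sqrt T$ |
| $K^{-1/5}\le\alpha-2\le1$ | $\sqrt{T/(\alpha-2)}$ | $\sqrt{T/(\alpha-2)}$ |

*Table 1. Minimax rates for $K\le T$. Theorem 4 gives the general statement.*

One case is not settled: the expected excess in the shrinking window $2-K^{-1/4}<\alpha<2$.

## III. Related Work

### A. Well-specified Structured Bandits

The GB model [1] extends the linear one-parameter model of [2]. Bounded regret for more general structures is studied in [3], and groups of arms with separate parameters in [4]. These guarantees assume an exact model.

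### B. Misspecified Bandits

Misspecified linear bandits are studied in [5], [6]. In dimension $d$, the error is amplified by a factor of about $\sqrt d$ [6]. For general function classes, regression-based policies pay order $\sqrt K\lambda T$ [7], even when $\lambda$ is unknown [8]. These are the closest guarantees we know of that apply to every GB. We replace their factor $\sqrt K$ by 2.

For kernel bandits, the factor in [9] grows with the information gain. Maran and Szepesvári [10] recently reduced it to a polylogarithmic one for Matérn kernels. Another line of work avoids linear regret by assuming that the error vanishes at the optimum [11]. Sharp approximation constants are known in density estimation [12]. We know of no earlier work that determines the trade-off between the factor and the additive regret for GBs.

### C. Techniques

Our search over reward levels resembles posted pricing against a fixed valuation [13]. Our stopping rules are one-sided sequential tests in the manner of Wald [14]. Sampling arms at random when good arms are plentiful is a known device [15], [16]. The lower bound starts from the bump construction for Lipschitz bandits [17].

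The exponent $1/10$ comes from a further dichotomy. Either many arms are good enough, or the best arm can be found often enough to repay the expected shortfall.

## IV. Problem Formulation

### A. Arms, Reward Functions and Misspecification

There are $K\ge2$ arms and $T\ge2$ rounds. The learner knows $T$ and a model $\mu=(\mu_1,\dots,\mu_K)$.

**Assumption 1.** Each $\mu_k:[0,1]\to[0,1]$ is continuous and monotone. The direction may depend on $k$.

This is weaker than the two-sided Hölder condition of [1].

In round $t$ the learner selects an arm $I_t$ and receives a reward $X_t\in[0,1]$, drawn independently from an unknown distribution $\nu_{I_t}$. The means $f_k$ of these distributions are arbitrary. Fix a best arm $k^*$ and write $f^*=f_{k^*}$. The *misspecification* is
$$\lambda=\min_{\theta\in[0,1]}\max_k|f_k-\mu_k(\theta)|\in[0,1],$$
and $\theta_*$ denotes a minimizer.

Give the nondecreasing arms direction $+$ and the other arms direction $-$. We consider only directions that contain an arm. For a direction $\sigma$ and a level $p\in\mathbb R$, the sets $\{\theta:\mu_k(\theta)\ge p\}$ of the arms of direction $\sigma$ are nested. Let $L(\sigma,p)$ list these arms from the largest set to the smallest, with ties broken by index. Our policies use the model only through these lists.

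**Proposition 1.** *Let $\sigma^*$ be the direction of $k^*$, and let $p\le f^*-\lambda$. Every arm of $L(\sigma^*,p)$ up to and including $k^*$ has true mean at least $p-\lambda$.*

### B. Definition of the Regret

For a factor $\alpha\ge0$, the *excess regret* is
$$Z_\alpha=\sum_{t=1}^T(f^*-f_{I_t})-\alpha\lambda T .$$
We study
$$\mathcal E(\alpha)=\sup_\mu\inf_\pi\sup_\nu\mathbb E[Z_\alpha],\qquad 
\mathcal E^+(\alpha)=\sup_\mu\inf_\pi\sup_\nu\mathbb E[(Z_\alpha)_+].$$
The policy $\pi$ may depend on $\mu$, $\alpha$ and $T$, but not on $\lambda$.

Thus $\mathcal E(\alpha)$ is the best additive term in a bound on the expected regret. The criterion $\mathcal E^+$ gives no credit for runs whose regret is below $\alpha\lambda T$. By Markov's inequality, it also controls the probability of a large excess.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we have not optimized.

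**Remark 1.** The WAGP has no finite factor uniformly over models. Take $\mu_1(\theta)=\theta$ and $\mu_2(\theta)=\frac12+a\theta$ with small $a>0$. Let the rewards be deterministic, with $f_1=1$ and $f_2=\frac12$, so that $\lambda\le a$. With probability $\frac12$ the WAGP starts with arm 2, estimates the parameter as 0, and never switches. Its expected regret is at least $T/4$.

## V. Random Trial Policy (RTP)

The RTP takes an integer $n\ge136$. It maintains a distribution over arms, called the *incumbent*, and a conservative estimate $u$ of the incumbent's mean. At resolution $y$, it tries to raise $u$ by running *trials*.

Each trial draws a uniform direction $\sigma$ and one of three equally likely types.

1. Draw a uniformly random arm from all $K$ arms and play it repeatedly.
2. Draw $i$ uniformly from $\{1,\dots,n\}$. Repeatedly play the first arm of $L(\sigma,u+(3+i)y)$.
3. Draw a pair of integers $(i,b)$ with $n<i\le n^5$ and $1\le b\le\lceil n^3/i^2\rceil$, with probability proportional to $1/i$. Take the arms in positions $(b-1)ni^2+1,\dots,bni^2$ of $L(\sigma,u+(3+i)y)$, as far as these positions exist, and play them in order. Drop the current arm when its own sum of $X_t-u-iy$ in this trial is at most $-1/(iy)$. End the trial if no arm remains.

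A trial of any type also ends when its total sum of $X_t-u-2y$ is at most $-1/y$, or when it has lasted $\tau$ rounds. In types 2 and 3, the product $iy$ is a guess of $\lambda$.

**Algorithm 1: The RTP**

1. Set $m_0=2^{14}n$. Let $r$ be the smallest of $1,\frac14,\frac1{16},\dots$ that is at least $21\sqrt{m_0/T}$. If there is none, play arbitrarily.
2. Set $u=0$ and choose any incumbent.
3. For $y=1,\frac14,\dots,r$, set $m=m_0\sqrt{y/r}$ and $\tau=8m/y^2$, and run 12 *epochs* as follows.
   - Run independently drawn trials. After each trial, end the epoch if it contains $m$ trials or at least $\tau$ rounds.
   - Call the epoch *long* if it has at least $\tau$ rounds, and *short* otherwise.
   - After a long epoch, replace the incumbent by the empirical distribution of the arms played in it. Replace $u$ by its average reward minus $y/2$.
4. In all remaining rounds, draw arms from the incumbent.

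## VI. Regret Analysis of the RTP

### A. Upper Bounds

**Theorem 1.** *Under Assumption 1, the RTP satisfies the following for every $\nu$.*

*(i) For every $K$, $\ \mathbb E[(Z_{2+16/n})_+]\lesssim\sqrt{nT}$.*

*(ii) If $n^5\ge K$, then $\mathbb E[Z_2]\lesssim\sqrt{nT}$.*

The fifth power can be understood as follows. The finest resolution is $r\asymp\sqrt{n/T}$, and trials of type 2 suffice until $\lambda$ reaches about $nr$. At that point, consider the arms ahead of $k^*$ in the correct list. By Proposition 1, all of them are good enough.

If there are more than $K/n$ such arms, trials of type 1 find one. Otherwise, a trial of type 3 can inspect about $T\lambda^2\asymp n^3$ of them, so it finds $k^*$ with probability about $n^4/K$. This gains order $nr$ per round. It repays a shortfall of order $r$ once $n^4/K\ge1/n$.

### B. Lower Bounds

Write $\eta=(2-\alpha)_+$ and $\varepsilon=(\alpha-2)_+$, with $1/0=\infty$. Define
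$$\Phi(\alpha)=\sqrt T+\min\{\eta T,\ \eta^{3/2}\sqrt{KT}\}+\min\{K^{1/10}\sqrt T,\ T^{2/3},\ \sqrt{T/\varepsilon}\},$$
$$\Phi^+(\alpha)=\sqrt T+\min\{\eta T,\ \eta\sqrt{KT}\}+\min\{K^{1/6}\sqrt T,\ T^{2/3},\ \sqrt{T/\varepsilon}\}.$$

**Theorem 2.** *For all $\alpha\ge0$, $\mathcal E(\alpha)\gtrsim\Phi(\alpha)$ and $\mathcal E^+(\alpha)\gtrsim\Phi^+(\alpha)$. This remains true for Bernoulli rewards and piecewise linear models with all slopes in $[\frac14,\frac34]$.*

These models have informativeness 1 in the sense of [1], which is the largest possible value.

**Remark 2.** The extra cost at $\alpha=2$ is due to not knowing $\lambda$. If $\lambda$ is known, take $n=136$ and let every trial of type 2 use $i=\lfloor\lambda/y\rfloor+1$. Inequality (4) in the Appendices then holds in every decisive epoch, and the same proof gives $\mathbb E[(Z_2)_+]\lesssim\sqrt T$.

## VII. The RTP with Sweeps (RTPS)

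To go below factor two, the learner must search for the best arm among arms that may be slightly worse than its incumbent. The RTPS does this with two tests. One drops individual arms that are not exceptional. The other abandons a list when searching it becomes too costly.

**Algorithm 2: The RTPS**

The inputs are $\rho\in(0,\frac1{24}]$ and an integer $s$ with $24\rho K\le s\le K$. Set $r=\sqrt{(1/\rho+\rho^2s)/T}$.

1. Run the RTP with $n=\lceil16/\rho\rceil$ and horizon $\lfloor T/2\rfloor$. Let $u$ be its average reward. Keep $u$ fixed from now on.
2. Draw a uniformly random set $S$ of $s$ arms.
3. Process the scales $D=2^jr/\rho\le1$, for integers $j\ge0$, in decreasing order. At the start of each scale, make all arms of $S$ active and reset their sums. For each direction $\sigma$ and each integer $0\le i\le2/\rho$, run one *sweep* as follows.
   - Play the first active arm of $L(\sigma,u+i\rho D)$.
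   - Deactivate an arm when its sum of $X_t-u-D/2$ over the current scale is at most $-(j+1)/D$.
   - End the sweep when its own sum of $X_t-u+4\rho D$ is at most $-(j+1)/(\rho D)$, or when its list has no active arm.
4. If rounds remain, draw arms from the empirical distribution of the arms played in step 1.

The policy stops at time $T$, whichever step it has reached.

**Theorem 3.** *Under Assumption 1, the RTPS satisfies*
$$\mathbb E[Z_{2-\rho}]\lesssim\sqrt{T(1/\rho+\rho^2s)}.$$
*If $s=K$, the same bound holds for $\mathbb E[(Z_{2-\rho})_+]$.*

## VIII. The Optimal Trade-off

**Theorem 4.** *For all $K,T\ge2$:*

*(i) $\mathcal E(\alpha)\asymp\Phi(\alpha)$ whenever $\alpha\ge2$ or $0\le\alpha\le2-K^{-1/4}$.*

*(ii) $\mathcal E^+(\alpha)\asymp\Phi^+(\alpha)$ for every $\alpha\ge0$.*

*In the window omitted from (i), $\Phi(\alpha)\lesssim\mathcal E(\alpha)\lesssim K^{1/8}\sqrt T$.*

Let $K\to\infty$ with $\alpha$ and $T$ fixed. The two criteria then have the same order:
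$$\begin{cases}(2-\alpha)T+T^{2/3},&\alpha\le2,\\[2pt] \sqrt T+\min\{T^{2/3},\sqrt{T/(\alpha-2)}\},&\alpha>2.\end{cases}$$
Hence 2 is the smallest factor that admits a sublinear additive term independent of the number of arms.

## IX. Conclusion

Monotonicity in a common parameter keeps a modeling error from being amplified beyond the factor 2 incurred by an oracle that follows the model. We determined the additive cost of approaching this factor, attaining it and going below it. The expected excess in the window $2-K^{-1/4}<\alpha<2$ remains open. It would also be useful to know which of these guarantees are compatible with bounded regret when the model is exact.

## X. Appendices

### A. Preliminaries

The sum $\sum_t(X_t-f_{I_t})$ is a martingale whose expected absolute value is at most $\sqrt T$. In the upper bounds we may therefore replace $f_{I_t}$ by $X_t$ in the definition of $Z_\alpha$.

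**Lemma 1.** *Let $d,z>0$. Suppose adapted rewards in $[0,1]$ have conditional means at least $a+d$ up to a stopping time. The probability that their running sum of $X_t-a$ falls to $-z$ or below by that time is at most $e^{-8dz}$.*

*Proof.* By Hoeffding's lemma, the stopped process $\exp(-8d\sum(X_t-a))$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 2.** *For laws $P,Q$ and a statistic $\psi\in[0,1]$,*
$$\mathbb E_Q\psi\le2\,\mathbb E_P\psi+2\,\mathrm{KL}(P\|Q).$$

*Proof.* Let $p,q$ be densities. The triangle inequality gives $\|\sqrt{\psi q}\|_2\le\|\sqrt{\psi p}\|_2+\|\sqrt p-\sqrt q\|_2$. Square this and use $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(P\|Q)$. ∎

### B. Proof of Proposition 1

We have $\mu_{k^*}(\theta_*)\ge f^*-\lambda\ge p$. By the ordering of the list, every earlier arm $k$ also has $\mu_k(\theta_*)\ge p$. Hence all these arms have $f_k\ge p-\lambda$. ∎

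### C. Proof of Theorem 1

If $r$ does not exist, then $T\lesssim n$ and both claims are trivial. Otherwise $r\asymp\sqrt{n/T}$. Write $y=4^jr$, so that $m=2^jm_0$ and $\tau=8^{1-j}m_0/r^2$.

Each epoch has fewer than $2\tau$ rounds. All epochs together therefore use at most $220m_0/r^2\le T/2$ rounds. Also,
$$\sum_{\text{epochs}}\tau y\lesssim m_0/r\lesssim rT.$$

**Step 1: Progress of $u$.** While $u\in[0,1]$, each increment $X_t-u-2y$ is at least $-3$. So every trial ends with its sum at least $-4/y$. Any set of trials in one epoch, of total length $\ell$, therefore earns at least
$$\ell(u+2y)-4m/y=\ell(u+2y)-\tau y/2. \tag{1}$$
It follows that a long epoch raises $u$ by at least $y$. In particular, $u$ is nondecreasing and stays in $[0,1]$.

Put $v=f^*-2\lambda$. An epoch *fails* if it starts with $v-u\ge4y$ and is short. It is *decisive* if it starts with $v-u\ge4y$ and no earlier epoch has failed. Let $F$ be the resolution of the first failed epoch, with $F=0$ if none fails. Then
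$$F=\sum_{\text{decisive epochs}}y\,\mathbf 1\{\text{short}\}. \tag{2}$$

Until the first failure, each resolution starts with $v-u<16y$. This holds for $y=1$. If it holds at $y$, then twelve epochs without failure leave $v-u<4y$, which is the claim at $y/4$.

Consequently $v-u\le16y+16F$ in every epoch. The final estimate $u_{\rm end}$ satisfies $(v-u_{\rm end})_+\le4r+16F$.

**Step 2: Total reward.** Fix an epoch. By the maximal Azuma–Hoeffding inequality, the probability that it is long and that its average reward exceeds the mean of the new incumbent by $x$ is at most $e^{-\tau x^2}$. Hence the expected positive part of $u_{\rm end}$ minus the mean of the final incumbent is at most
$$\sum_{\text{epochs}}\int_{y/2}^\infty e^{-\tau x^2}dx\le\sum_{\text{epochs}}ye^{-2m}\lesssim r.$$
Step 4 of the algorithm lasts at least $T/2$ rounds. Together with (1) and Step 1, this gives
$$Tv-\sum_tX_t\le16FT-\frac T2(u_{\rm end}-v)_++\Xi, \tag{3}$$
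where $\Xi\ge0$ and $\mathbb E\Xi\lesssim rT$. The variable $\Xi$ collects the term $4rT$, a constant multiple of $\sum\tau y$, $T$ times the overestimate just bounded, and the absolute reward noise of step 4.

**Step 3: Easy epochs.** Condition on the history at the start of a decisive epoch. Put
$$i^*=\lfloor\lambda/y\rfloor+1,\qquad p^*=u+(3+i^*)y.$$
Then $u+3y+\lambda\le p^*\le u+4y+\lambda\le f^*-\lambda$. Let $M$ be the position of $k^*$ in $L(\sigma^*,p^*)$. Call an arm *good* if its mean is at least $u+3y$. By Proposition 1, the first $M$ arms of this list are good.

Call the epoch *easy* if $i^*\le n$ or $M\ge K/n$. In an easy epoch, each trial selects a single good arm with probability at least $1/(6n)$. This happens through type 2 in the first case and through type 1 in the second. By Lemma 1, such a trial lasts $\tau$ rounds with probability at least $1-e^{-8}\ge\frac12$.

A short epoch contains $m$ trials, none of which lasts $\tau$ rounds. Hence, in an easy epoch,
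$$\Pr(\text{short}\mid\text{history})\le e^{-m/(12n)}\le e^{-2^j}. \tag{4}$$
The easy epochs thus contribute at most $12\sum_j4^jre^{-2^j}\lesssim r$ to the expectation of (2).

Every decisive epoch with $y>\lambda/n$ is easy. Therefore $\mathbb E(F-\lambda/n)_+\lesssim r$, and (3) proves (i).

**Step 4: The other decisive epochs.** Assume $n^5\ge K$, and consider a decisive epoch that is not easy. Then $i^*>n$ and $M<n^4$. Put $D=i^*y$. Since $D\le\lambda+y$, we have
$$1\ge f^*\ge u+4y+2\lambda\ge u+2D.$$
Call a trial a *win* if it lasts $\tau$ rounds and earns at least $\tau(u+D/2)$. We claim that, given the past, each trial that is started wins with probability at least
$$1/(60ni^*). \tag{5}$$

Suppose first that $i^*\le n^5$. The normalizing constant for type 3 is at most
$$\sum_{n<i\le n^5}\Big(\frac{n^3}{i^3}+\frac1i\Big)\le\frac n2+4\ln n\le5n.$$
The blocks for $i^*$ cover the first $n^4$ positions. So with probability at least $1/(30ni^*)$, the trial selects type 3, direction $\sigma^*$, index $i^*$ and the block containing $k^*$.

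Such a trial plays only good arms until $k^*$ is dropped. By Lemma 1, the probability that $k^*$ is dropped is at most $e^{-8}$. So is the probability that the trial's total sum reaches its boundary before then. Hence the trial lasts $\tau$ rounds with probability at least $\frac12$.

Each arm's sum of $X_t-u-D$ is at least $-1/D-1\ge-2/D$. A trial of this kind that lasts $\tau$ rounds therefore earns at least
$$\tau(u+D)-2n(i^*)^2/D\ge\tau(u+D/2),$$
where we used $\tau D/2=4m(i^*)^2/D$.

Suppose now that $i^*>n^5\ge K$. A trial selects $k^*$ through type 1 with probability $1/(3K)\ge1/(3i^*)$. By Lemma 1, with probability at least $\frac12$ it lasts $\tau$ rounds and its sum of $X_t-u-D$ stays above $-1/D$. It then wins. This proves (5).

A win ends the epoch, so the events that the first, second, …, $m$-th trial wins are disjoint. A short epoch starts all $m$ trials. Therefore
$$\Pr(\text{win}\mid\text{history})\ge\frac m{60ni^*}\Pr(\text{short}\mid\text{history}). \tag{6}$$

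After a win, apply (1) to the earlier trials of the epoch. The epoch's average reward is at least $u+(D-y)/4$. Since $u>v-16y$ and $i^*>136$, the new estimate is at least
$$v+D/4-17y\ge v+D/8.$$
No later epoch is decisive. Summing over the decisive epochs that are not easy, we obtain
$$(u_{\rm end}-v)_+\ge\sum\frac{i^*y}8\,\mathbf 1\{\text{win}\}.$$
By (6) and $m\ge2^{14}n$, the expectation of the right side is at least $32\,\mathbb E\sum y\,\mathbf 1\{\text{short}\}$, with the sum over the same epochs. Adding the easy epochs from Step 3 gives
$$16\,\mathbb EF\le\tfrac12\mathbb E(u_{\rm end}-v)_++O(r).$$
Substituting this in (3) proves (ii). ∎

### D. Proof of Theorem 2

All rewards below are Bernoulli with means in $[\frac14,\frac34]$, where $\mathrm{kl}(a,b)\le6(a-b)^2$. We use the divergence decomposition [19, Lemma 15.1]: for a fixed policy, $\mathrm{KL}(P\|Q)$ is the sum over arms of the expected number of pulls under $P$ times the divergence of that arm.

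**The term $\sqrt T$.** Let $\mu_1(\theta)=\frac12+\frac34(\theta-\frac12)$, and let $\mu_k(\theta)=\frac12+\frac14(\theta-\frac12)$ for $k\ge2$. Consider the exact instances $\theta=\frac12\pm\delta$, where $\delta=1/(16\sqrt T)$. In both, $\lambda=0$ and the gap is $\delta/2$.

Let $\psi$ be the fraction of rounds given to arm 1. Lemma 2 gives $\mathbb E_+\psi\le2\mathbb E_-\psi+\frac18$. Thus $\mathbb E_-\psi\ge\frac14$ or $\mathbb E_+(1-\psi)\ge\frac14$. One of the two instances has expected regret at least $\delta T/8\gtrsim\sqrt T$.

**A family with hidden arms.** Choose $J$ disjoint classes of $M$ arms each, with $JM\le K$. Choose numbers $0\le h\le\Lambda\le\frac18$, and points $x_1,\dots,x_J\in(0,\Lambda]$ at mutual distance at least $2h$. For an arm $k$ of class $j$, put
$$\mu_k(\theta)=\frac14+\frac\theta2+\Big(h-\frac12\Big|\frac\theta2-x_j\Big|\Big)_+ .$$
For arms outside the classes, omit the last term. All slopes lie in $[\frac14,\frac34]$.

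Fix a policy and define three kinds of instance.

- Under $P_0$, all means are $\frac14$.
- Under $P_j$, the means of class $j$ are raised to $\frac14+h$.
- Under $P_{jk}$, one arm $k$ of class $j$ is raised further, to $\frac14+h+2x_j$.

Under $P_{jk}$, every mean differs from its model value at $\theta=2x_j$ by exactly $x_j$. So $\lambda\le x_j$. Let $A_j$ and $N_k$ count the pulls of class $j$ and of arm $k$. If $0<g\le\min_j\{h+(2-\alpha)x_j\}$, then under $P_{jk}$,
$$Z_\alpha\ge gT-hA_j-2\Lambda N_k. \tag{7}$$
Moreover,
$$\mathrm{KL}(P_0\|P_{jk})\le6h^2\mathbb E_0A_j+54\Lambda^2\mathbb E_0N_k,\qquad \mathrm{KL}(P_j\|P_{jk})\le24\Lambda^2\mathbb E_jN_k.$$

Let $\overline{\mathbb E}$ be the average of $\mathbb E_{jk}$ over the $JM$ pairs. The corresponding averages of $\mathbb E_0A_j$, $\mathbb E_0N_k$ and $\mathbb E_jN_k$ are at most $T/J$, $T/(JM)$ and $T/M$. Apply Lemma 2 to $A_j/T$ with reference law $P_0$, and to $N_k/T$ with reference law $P_j$. Then (7) gives
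$$\frac{\overline{\mathbb E}Z_\alpha}T\ge g-h\Big(\frac{2+12h^2T}J+\frac{108\Lambda^2T}{JM}\Big)-\frac{2\Lambda(2+48\Lambda^2T)}M. \tag{8}$$

For the positive part, put $\psi=\min\{1,(hA_j+2\Lambda N_k)/(gT)\}$. By (7), $(Z_\alpha)_+\ge gT(1-\psi)$. Lemma 2 with reference law $P_0$ gives
$$\frac{\overline{\mathbb E}(Z_\alpha)_+}{gT}\ge1-\frac{2h}{gJ}-\frac{4\Lambda}{gJM}-\frac{12h^2T}J-\frac{108\Lambda^2T}{JM}. \tag{9}$$

**The terms involving $\eta$.** If $\eta<16/K$, these terms are $O(\sqrt T)$ and are already covered. Otherwise take $J=1$, $M=K$, $h=0$, $x_1=\Lambda$ and $g=\eta\Lambda$.

- With $\Lambda=\min\{\frac18,\sqrt{\eta K/(384T)}\}$, inequality (8) gives $\overline{\mathbb E}Z_\alpha\ge\eta\Lambda T/2$.
- With $\Lambda=\min\{\frac18,\sqrt{K/(432T)}\}$, inequality (9) gives $\overline{\mathbb E}(Z_\alpha)_+\ge\eta\Lambda T/2$.

Up to constants, these are the second terms of $\Phi$ and $\Phi^+$.

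**The last terms.** Let $d=5$ for $\mathcal E$ and $d=3$ for $\mathcal E^+$. Put
$$J=\big\lfloor\min\{K^{1/d},\,T^{1/3},\,1/(4\varepsilon)\}\big\rfloor.$$
If $J<32$, the bound $\sqrt T$ suffices. Otherwise take
$$M=J^{d-1},\qquad h=\frac1{128}\sqrt{J/T},\qquad x_j=2hj,\qquad\Lambda=2hJ,\qquad g=h/2.$$
These choices are admissible, because $\Lambda\le\frac1{64}$ and $\varepsilon\Lambda\le h/2$. They satisfy $h^2T=2^{-14}J$ and $\Lambda^2T=2^{-12}J^3$.

For $d=5$, inequality (8) becomes
$$\frac{\overline{\mathbb E}Z_\alpha}{hT}\ge\frac12-\frac2J-\frac{12}{2^{14}}-\frac{108}{2^{12}J^2}-\frac8{J^3}-\frac{192}{2^{12}}\ge\frac14.$$
For $d=3$, the right side of (9) is
$$1-\frac4J-\frac{16}{J^2}-\frac{12}{2^{14}}-\frac{108}{2^{12}}\ge\frac12.$$
In both cases the lower bound is $hT/4\gtrsim\sqrt{JT}$.

The largest of three terms is at least a third of their sum, which completes the proof. ∎

### E. Proof of Theorem 3

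Put $W=(f^*-(2+\rho)\lambda-u)_+$. Theorem 1(i) gives $\mathbb EW\lesssim(\rho T)^{-1/2}\le r$. Define
$$\mathcal C=\{\lambda\ge r/\rho\ \text{ and }\ u<f^*-(2-\rho)\lambda\}.$$
Then
$$f^*-(2-\rho)\lambda-u\le W+2r+2\rho\lambda\,\mathbf 1_{\mathcal C}. \tag{10}$$
Let $q=s/K$ and $H=\mathbf 1\{k^*\in S\}$. The variable $H$ has mean $q$ and is independent of step 1.

**Step 1: Reward of the sweeps.** Suppose $\ell$ rounds are spent at scale $D=2^jr/\rho$, and let $G_j$ be their sum of $X_t-u$. There are $s$ arms and at most $6/\rho$ sweeps. Allowing for overshoot, the two stopping rules give
$$G_j\ge\frac{\ell D}2-\frac{3s(j+1)}D,\qquad G_j\ge-4\rho\ell D-\frac{12(j+1)}{\rho^2D}.$$
Both inequalities hold on every sample path, even if the scale is unfinished.

Take their convex combination with weights $\kappa$ and $1-\kappa$, and sum over the scales. We have $\sum_j(j+1)2^{-j}=4$. Writing $D_t$ for the scale in round $t$, we obtain, for every $\kappa\in[0,1]$,
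$$\sum_jG_j\ge\Big(\frac\kappa2-4\rho\Big)\sum_{t\text{ in step 3}}D_t-\frac{12\kappa\rho s}r-\frac{48}{\rho r}. \tag{11}$$

**Step 2: The correct scale rarely finishes.** Condition on step 1 of the algorithm and on $S$. Assume that $\mathcal C$ holds and $H=1$. Choose the scale with $D\le\lambda<2D$, and let $\mathcal N$ be the event that all its sweeps finish.

Consider the sweep with direction $\sigma^*$ and $i=\lfloor(1-\rho)\lambda/(\rho D)\rfloor\le2/\rho$. Its level $p=u+i\rho D$ satisfies
$$p\le u+(1-\rho)\lambda\le f^*-\lambda,\qquad p-\lambda\ge u-3\rho D.$$
By Proposition 1, while $k^*$ is active, this sweep plays only arms of mean at least $u-3\rho D$. By Lemma 1, it ends while $k^*$ is active with probability at most $e^{-8(j+1)}$.

Since $f^*\ge u+D$, arm $k^*$ is deactivated at this scale with probability at most $e^{-4(j+1)}$. So the conditional probability of $\mathcal N$ is at most $2e^{-4(j+1)}$. As $\rho\lambda<2^{j+1}r$,
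$$\mathbb E\Big[\frac{2\rho\lambda T}q\,\mathbf 1_{\mathcal C}\,H\,\mathbf 1_{\mathcal N}\Big]\le rT. \tag{12}$$

**Step 3: Combining the bounds.** On $\mathcal C\cap\{H=1\}\cap\mathcal N^c$, at least $T/2$ rounds are spent at scales larger than $\lambda/2$. On this event use $\kappa=24\rho/q\le1$. The first term of (11) is then at least $2\rho\lambda T/q$. On the complement use $\kappa=8\rho$, which makes that term zero.

With this choice $\mathbb E\kappa\le32\rho$. The two subtracted terms in (11) therefore have total expectation $O((\rho^2s+1/\rho)/r)=O(rT)$.

The distribution used in step 4 of the algorithm has a mean $\bar u$ with $\mathbb E|\bar u-u|\lesssim T^{-1/2}$. Hence the sum of $X_t-u$ over that step has expected absolute value $O(\sqrt T)$. The corresponding sum over step 1 is zero.

Combining these facts with (10)–(12) gives
$$Z_{2-\rho}\le2\rho\lambda T\,\mathbf 1_{\mathcal C}\,(1-H/q)+\Xi,\qquad\Xi\ge0,\quad\mathbb E\Xi\lesssim rT.$$
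The first term has mean zero. When $s=K$, it is identically zero. Both claims follow. ∎

### F. Proof of Theorem 4

Theorem 2 supplies the lower bounds. For the upper bounds, note that $\mathcal E\le\mathcal E^+$ and that both are nonincreasing in $\alpha$. Since $\lambda\le1$, lowering $\alpha$ by $x$ raises either quantity by at most $xT$.

Apply Theorem 1 with $n$ equal to $\lceil16/\varepsilon\rceil$, $\lceil T^{1/3}\rceil$ and $\lceil K^{1/5}\rceil$ in turn, each increased to 136 if necessary. This gives
$$\mathcal E^+(2+\varepsilon)\lesssim\sqrt T+\sqrt{T/\varepsilon},\qquad\mathcal E^+(2)\lesssim T^{2/3},\qquad\mathcal E(2)\lesssim K^{1/10}\sqrt T. \tag{13}$$
Apply Theorem 3 with $s=\lceil24\rho K\rceil$ and with $s=K$. For $\rho\le\frac1{24}$, this gives
$$\mathcal E(2-\rho)\lesssim\sqrt{T(1/\rho+\rho^3K)},\qquad\mathcal E^+(2-\rho)\lesssim\sqrt{T(1/\rho+\rho^2K)}. \tag{14}$$
For $\frac1{24}<\rho\le2$, (14) follows from the MOSS policy, whose expected regret is $O(\sqrt{KT})$ on every $K$-armed bandit with rewards in $[0,1]$ [18].

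*Part (i).* For $\alpha\ge2$, use (13). For $\eta\ge K^{-1/4}$, (14) gives $\mathcal E(\alpha)\lesssim\eta^{3/2}\sqrt{KT}$. We also have $\mathcal E(\alpha)\le\eta T+\mathcal E(2)$. By (13), the smaller of these two bounds is $O(\Phi(\alpha))$. In the omitted window, use (14) with $\rho=K^{-1/4}$.

*Part (ii).* For $\alpha\ge2$, use (13) together with (14) at $\rho=K^{-1/3}$. For $\alpha<2$ and $K\le T$, use (14) with $\rho=\max\{\eta,K^{-1/3}\}$, which gives $O(\eta\sqrt{KT}+K^{1/6}\sqrt T)$. For $\alpha<2$ and $K>T$, use $\mathcal E^+(\alpha)\le\eta T+\mathcal E^+(2)\lesssim\eta T+T^{2/3}$. In each case the bound is $O(\Phi^+(\alpha))$. ∎
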